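\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\Pout}{\mathsf{P}_{\sf out}}

\begin{document}

\title{The Replica Formula for Joint Channel-and-Data Estimation with Low-Precision ADCs: Counterexamples, and a Short Proof When One Factor Is Known}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the replica formula of Wen, Wang, Jin, Wong, and Ting for the free entropy of a quantized massive MIMO system with unknown channel and data. We assume i.i.d.\ Rayleigh fading, positive noise power, and proper sub-Gaussian symbols of unit power. The formula cannot be proved as stated, because it is false. For Gaussian data and a pilot-to-user ratio strictly between zero and one, both the formula and the associated decoupling principle fail once the antenna-to-user ratio is large. For the one-bit sign quantizer, the formula fails at sufficiently low SNR for every such symbol law and all dimension ratios that include a data phase. We give a short proof that the formula is exact when either the channel or the transmitted block is known. When neither is known, we bound the error of the formula at its optimal fixed point by a quantity that is logarithmic in the dimension ratios.
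\end{abstract}

\section*{I. Introduction}

A massive multiple-input multiple-output (MIMO) base station needs two analog-to-digital converters (ADCs) per antenna, which makes converters with very few bits attractive. Coarse samples make the channel harder to learn from pilots. Joint channel-and-data (JCD) estimation compensates by also learning the channel from the payload.

Wen \emph{et al.} \cite{Wen} studied the Bayes-optimal JCD estimator in the large-system limit. Their main result \cite[Prop.~1]{Wen} is a scalar formula for the free entropy. From it they obtain a decoupling principle \cite[Prop.~2]{Wen}, which gives the mean square errors (MSEs). They use the replica method, which they point out is not rigorous, together with the ansatz of Kabashima \emph{et al.} \cite{Kab} for matrix factorization.

The closest work on that ansatz is by Maillard \emph{et al.} \cite{MKMZ}, who also credit Schmidt \cite{Schmidt}. Using a perturbative expansion and a comparison with Gaussian matrix denoising, they argue that the ansatz neglects relevant correlations. For a product of two different matrices they find the first correction at fourth order. The insight that the ansatz is inexact belongs to these authors. Here we prove that it fails in the model of \cite{Wen}, with pilots and quantization.

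If one factor is known, the system is a generalized linear model. Replica formulas for such models were proved by Barbier \emph{et al.} \cite{BKMMZ}, and in complex settings by Maillard \emph{et al.} \cite{MLKZ}. These are the simplest proofs known to us that apply to quantized outputs. They cover more channels than ours and also treat the MSE.

We set out to prove \cite[Prop.~1]{Wen} simply and at full strength. \emph{We do not do so, because the statement is false.} Under the assumptions of Section~II, we prove the following instead.
\begin{itemize}
\item The formula is exact when one factor is known (Proposition~\ref{p:lin}). The contribution here is the proof. Unlike \cite{BKMMZ}, it needs no interpolation inside the output channel, no integration by parts in the known matrix, no smoothing of the quantizer, and no exchange of a supremum and an infimum.
\item For Gaussian data, a pilot ratio in $(0,1)$, and a large antenna ratio, both the formula and the decoupling principle fail (Proposition~\ref{p:gauss}). The noise power and the quantizer are arbitrary but fixed.
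\item At sufficiently low signal-to-noise ratio (SNR), the formula fails for the sign quantizer at all dimension ratios with a data phase. At the ratios simulated in \cite{Wen}, the same holds for every quantizer with a threshold at zero (Proposition~\ref{p:low}). QPSK symbols are included.
\item At its optimal fixed point, the formula is correct up to an explicit error that is logarithmic in the ratios (Proposition~\ref{p:err}).
\end{itemize}
The counterexamples hold at \emph{every} solution of the fixed-point equations, so no rule for selecting a solution repairs the formula.

Several ideas are borrowed. Adding one measurement at a time follows Reeves and Pfister \cite{RP}, and evaluating the increment through posterior samples is a cavity argument \cite{Tal}. The adaptive path and its expansion property are discrete versions of those of Barbier and Macris \cite{BM}. We also use a pathwise information--estimation identity as in \cite{VW}, Wasserstein continuity of information as in \cite{PW}, and the unitary invariance familiar from noncoherent MIMO \cite{MH}.

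\emph{Notations}---$A^*$ is the conjugate transpose, $\|A\|$ the operator norm, and $\|A\|_{\sf F}$ the Frobenius norm. The identity matrix is $\mathbf I$. Entropy $\Ent$ and mutual information $I$ are in nats. The law $\mathcal N_{\mathbb C}(0,1)$ is denoted by $\sG$, and $\phi,\Phi$ are the real standard normal density and distribution function. A centered complex variable $X$ is \emph{proper} if $\E X^2=0$.

\section*{II. System Model}

An array of $N$ antennas receives $T$ symbols from each of $K$ users and observes
\begin{equation}
 \tY=\mathsf Q_c(Y),\qquad Y=Z+W,\qquad Z=HX/\sqrt K .
\end{equation}
The matrices $H\in\mathbb C^{N\times K}$, $X\in\mathbb C^{K\times T}$, and $W$ are independent. The entries of $H$ are i.i.d.\ $\sG$, and those of $W$ are i.i.d.\ $\mathcal N_{\mathbb C}(0,\sigma^2)$ with $\sigma>0$. The quantizer $\mathsf Q_c$ reports the bins of the real and imaginary parts of each entry. Its thresholds are $-\infty=\theta_0<\theta_1<\dots<\theta_{2^{\sf B}}=\infty$, with $1\le{\sf B}<\infty$. The \emph{sign quantizer} has ${\sf B}=1$ and $\theta_1=0$. We write $\Pout(y|z)$ for the law of $\tY_{nt}$ given $Z_{nt}=z$.

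The block $X=[X_\st\ X_\sd]$ consists of $T_\st$ known pilot columns and $T_\sd$ data columns, and $\tY$ and $Z$ are split in the same way. All symbols are independent, with law $P_\st$ for pilots and $P_\sd$ for data. Both laws are centered, proper, sub-Gaussian, and of unit variance. This covers the square QAM and Gaussian inputs used in \cite{Wen}. The limit $K\to\infty$ is taken with
\[
 N/K\to\alpha>0,\qquad T_\st/K\to\beta_\st,\qquad T_\sd/K\to\beta_\sd,\qquad \beta=\beta_\st+\beta_\sd .
\]

\section*{III. Bayes-Optimal JCD Estimation}

The Bayes-optimal estimates are $\widehat H=\E[H|\tY,X_\st]$ and $\widehat X_\sd=\E[X_\sd|\tY,X_\st]$. Their errors are
\[
 \mse(H)=\frac{\E\|H-\widehat H\|_{\sf F}^2}{NK},\qquad
 \mse(X_\sd)=\frac{\E\|X_\sd-\widehat X_\sd\|_{\sf F}^2}{KT_\sd}.
\]
The posterior is normalized by the marginal likelihood $\mathsf P(\tY|X_\st)$. Since $\tY$ is discrete, the average free entropy is minus a Shannon entropy:
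\begin{equation}
 \cF_K=K^{-2}\,\E\log\mathsf P(\tY|X_\st)=-K^{-2}\,\Ent(\tY|X_\st).
\end{equation}

\section*{IV. Performance Analysis}

\subsection*{A. Parameters of the Replica Formula}

For $q\in[0,1]$, define
\[
 \Psi_b(v;q)=\Phi\Big(\frac{\sqrt2\theta_b-v}{\sqrt{\sigma^2+1-q}}\Big)-\Phi\Big(\frac{\sqrt2\theta_{b-1}-v}{\sqrt{\sigma^2+1-q}}\Big).
\]
With $v\sim\mathcal N(0,q)$ and $\Psi_b'=\partial_v\Psi_b$, put
\begin{equation}
 h(q)=-2\sum_b\E[\Psi_b\log\Psi_b],\qquad \chi(q)=\sum_b\E\big[(\Psi_b')^2/\Psi_b\big].
\end{equation}

\begin{Lemma}\label{l:h}
The function $\chi$ is continuous and nondecreasing, $0<\chi\le\sigma^{-2}$, and $h'=-\chi$. In particular, $h$ is decreasing and concave.
\end{Lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Let $P$ be a centered law of unit variance. Let $I_P(r)$ and $\mse_P(r)$ be the mutual information and minimum MSE of the scalar channel $\sqrt r\,u+z$, where $u\sim P$ and $z\sim\sG$. It is standard that $I_P'=\mse_P$, and that $\mse_P$ decreases continuously and strictly from $1$ to $0$ \cite{GSV,GWSV}. Define
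\begin{equation}\label{e:J}
 J_P(q)=\sup_{r\ge0}\{I_P(r)-r(1-q)\}\ge0 .
\end{equation}
For $q<1$, the supremum is attained at the unique $r$ with $\mse_P(r)=1-q$, and $J_P'(q)=r$. Thus $J_P'(0)=0$ and $J_P'(1-)=\infty$. We shorten the subscript $P_\sd$ to $\sd$.

The fixed-point equations of \cite{Wen}, with $r$ in place of their $\tilde q$, are
\begin{equation}\label{e:fp}
\begin{aligned}
 r_H&=\beta_\st\chi(q_H)+\beta_\sd q_X\chi(q_Hq_X), & q_H&=r_H/(1+r_H),\\
 r_X&=\alpha q_H\chi(q_Hq_X), & q_X&=1-\mse_\sd(r_X).
\end{aligned}
\end{equation}
They are the stationarity conditions of the potential
\begin{equation}\label{e:V}
 \cV(q_H,q_X)=\alpha\beta_\st h(q_H)+\alpha\beta_\sd h(q_Hq_X)+\alpha J_\sG(q_H)+\beta_\sd J_\sd(q_X).
\end{equation}
If $\beta_\sd>0$, every minimizer of $\cV$ on $[0,1]^2$ solves \eqref{e:fp}. Indeed, each partial derivative is nonpositive when its variable is $0$, and tends to $+\infty$ as that variable tends to $1$.

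At a solution of \eqref{e:fp}, each $J(q)$ equals $I(r)-r(1-q)$. The two statements of \cite{Wen} therefore read as follows.

\begin{Claim}[Proposition 1 of Wen et al.]\label{c:1}
$\cF_K\to-\cV(q_H,q_X)$ for a solution of \eqref{e:fp}.
\end{Claim}

\begin{Claim}[Proposition 2 of Wen et al.]\label{c:2}
An entry of $H$, an entry of $X_\sd$, and their estimates converge in law to the inputs and posterior means of scalar channels whose SNRs $r_H,r_X$ solve \eqref{e:fp}.
\end{Claim}

Fourth moments are bounded, so Claim~\ref{c:2} implies $\mse(H)\to1-q_H$ and $\mse(X_\sd)\to1-q_X$.

\begin{Remark}
The formula printed in \cite{Wen} has $h/2$ in place of $h$. This is a misprint, since the factor $2$ appears in their Appendix~B. For the sign quantizer and $\sigma\to\infty$, the printed value tends to $-\alpha\beta\log2$ instead of $-2\alpha\beta\log2$. We have restored the factor, and our counterexamples concern the corrected formula.
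\end{Remark}

\subsection*{B. Analytical Results}

\begin{Proposition}\label{p:lin}
Let $u\in\mathbb C^K$ have i.i.d.\ entries with a centered unit-variance law $P$. Let $A$ have independent rows $a_1,\dots,a_M$. Each row has i.i.d.\ entries drawn from one of finitely many fixed laws that are centered, proper, and of unit variance. Let $y_m=\mathsf Q_c(a_mu/\sqrt K+w_m)$, where the $w_m$ are i.i.d.\ $\mathcal N_{\mathbb C}(0,\sigma^2)$ and $u,A,w$ are independent. If $M/K\to\gamma<\infty$, then
\begin{equation}\label{e:E}
 \frac1K\Ent(y|A)\to\cE_P(\gamma):=\min_{q\in[0,1]}\{\gamma h(q)+J_P(q)\}.
\end{equation}
\end{Proposition}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\noindent\textbf{Example 1} (One Known Factor). The rows of $\tY$ are independent given $X$, and its columns are independent given $H$. Hence
\begin{equation}\label{e:known}
 \frac{\Ent(\tY_\st|X_\st)}{K^2}\to\alpha\cE_\sG(\beta_\st),\qquad
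 \frac{\Ent(\tY|X)}{K^2}\to\alpha\cE_\sG(\beta),\qquad
 \frac{\Ent(\tY_\sd|H)}{K^2}\to\beta_\sd\cE_\sd(\alpha).
\end{equation}
The first limit is Claim~\ref{c:1} for $\beta_\sd=0$. The last is its version for a known channel, in which $\beta_\st=0$, $q_H=1$, and the term $J_\sG$ is dropped.

From now on $\beta_\sd>0$. Define the gap
\[
 \mathsf{gap}=\liminf_{K\to\infty}\cF_K+\min\cV .
\]
If $\mathsf{gap}>0$, then Claim~\ref{c:1} fails at every solution of \eqref{e:fp}.

\begin{Proposition}\label{p:gauss}
Let $P_\sd=\sG$, $0<\beta_\st<1$, and $\beta_\sd>0$. Put
\[
 c=\frac{\beta_\st\chi(0)^2}{1+\beta_\st\chi(0)}>0,\qquad d=\int_{\beta_\st}^{\beta}\min(x,1)\,dx<\beta_\sd .
\]
\begin{enumerate}
\item[(a)] Both $\mse(H)$ and $\mse(X_\sd)$ are at least $1-T_\st/K$, whereas every solution of \eqref{e:fp} has $1-q_X\le1/(1+c\alpha)$.
\item[(b)] $\mathsf{gap}\ge\beta_\sd\log(1+c\alpha)-\beta_\sd-d\log\big(1+\alpha\beta_\sd/(\sigma^2d)\big)$.
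\end{enumerate}
The bound in (b) is $(\beta_\sd-d)\log\alpha+O(1)$. With the other parameters fixed, Claims~\ref{c:1} and~\ref{c:2} are therefore false for all large $\alpha$.
\end{Proposition}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\noindent\textbf{Example 2} (Gaussian Inputs at 10 dB). Take $\alpha=4$, $\beta=10$, $\beta_\st=1/2$, $\sigma^2=0.1$, and the sign quantizer. Then $\chi\ge\chi(0)=2/(1.1\pi)>1/2$, so \eqref{e:fp} gives $r_H\ge5q_X$ and $r_X\ge2q_H>0$. Thus
\[
 \frac1{q_H}\le1+\frac1{5q_X}\le\frac65+\frac1{10q_H},
\]
which yields $q_H\ge3/4$ and $q_X\ge3/5$. The predicted MSEs are at most $1/4$ and $2/5$. The true MSEs are asymptotically at least $1/2$.

The next result needs neither Gaussian data nor short pilots.

\begin{Proposition}\label{p:low}
Fix $\alpha,\beta_\sd>0$, $\beta_\st\ge0$, the symbol laws, and a quantizer with a threshold at zero. Let $\nu=2/\pi$ if ${\sf B}=1$, and $\nu=1$ otherwise. As $\sigma\to\infty$,
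\begin{equation}\label{e:low}
 \mathsf{gap}\ge\frac{\alpha^2\beta_\sd}{4\sigma^8}\Big[\Big(\frac2\pi\Big)^4(\beta+\beta_\st+2\beta_\st^2)-2\nu^4\beta_\st^2-o(1)\Big].
\end{equation}
For the sign quantizer the bracket tends to $(2/\pi)^4(\beta+\beta_\st)>0$, so Claim~\ref{c:1} is false for all large $\sigma$.
\end{Proposition}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\noindent\textbf{Example 3} (QPSK Inputs). The simulations in \cite[Sec.~V-A]{Wen} use QPSK, $\alpha=4$, $\beta=10$, $\beta_\st=1$, and uniform quantizers with a threshold at zero. The limit of the bracket in \eqref{e:low} is then at least $208/\pi^4-2>0$. Claim~\ref{c:1} fails for this system at sufficiently low SNR, for every finite ADC resolution.

Finally, the formula remains valid in a weaker sense.

\begin{Proposition}\label{p:err}
For every system of Section II with $\beta_\sd>0$,
\begin{equation}
 \limsup_{K\to\infty}\big|\cF_K+\min\cV\big|\le\min\big\{\alpha\log(1+\beta/\sigma^2),\ \beta_\sd I_\sd(\alpha/\sigma^2)\big\}.
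\end{equation}
\end{Proposition}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\section*{V. Discussions}

\subsection*{A. Source of the Error}

In \cite[App.~B]{Wen}, the central limit theorem is applied to the replicas of one entry $Z_{nt}$, and the expectation is then factored over all $NT$ entries. These entries are dependent. For $n\ne n'$ and $t\ne t'$,
\[
 \E\big[Z_{nt}\overline{Z_{n't}}Z_{n't'}\overline{Z_{nt'}}\big]=1/K .
\]
There are of order $K^4$ such rectangles, so the squares of these correlations add up to order $K^2$, which is the order of the entropy. Appendix~D uses them to predict each output from earlier ones. The fourth power of the SNR in \eqref{e:low} is consistent with the expansion in \cite{MKMZ}.

\subsection*{B. Accuracy of the Formula}

Since $I_\sd(r)\le\log(1+r)$, the error in Proposition~\ref{p:err} is $O(\log\alpha)$ as $\alpha\to\infty$, while the free entropy has order $\alpha$. Proposition~\ref{p:gauss}(b) shows that the order $\log\alpha$ cannot be improved in general. For a finite constellation $\mathcal X$, the error is at most $\beta_\sd\log|\mathcal X|$ for all $\alpha$ and $\sigma$. We have not quantified how low the SNR must be in Proposition~\ref{p:low}. Our results thus do not conflict with the close numerical agreement reported for QPSK in \cite{Wen}.

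\section*{VI. Conclusion}

The free-entropy formula and the decoupling principle of \cite{Wen} are false in general. In the model of Section~II, the formula is exact when one factor is known, and otherwise has at most a logarithmic error at its optimal fixed point. We have not determined the exact limit when both factors are unknown, and we have not proved MSE formulas for the cases of Example~1. We also do not know whether $\mathsf{gap}\ge0$ for all parameters.

\section*{Appendix A: Proof of Lemma \ref{l:h}}

The sum $\sum_b(\Psi_b')^2/\Psi_b$ is the Fisher information about the mean in a quantized Gaussian of variance $\sigma^2+1-q$. Quantization cannot increase Fisher information, so the sum is at most $\sigma^{-2}$. It is positive because $\Psi_1'\ne0$. Dominated convergence shows that $\chi$ is continuous.

Let $(v_q)$ be a real standard Brownian motion. Both $\Psi_b$ and $\Psi_b'$ solve $\partial_qf+\frac12\partial_v^2f=0$, so $\Psi_b(v_q;q)$ and $\Psi_b'(v_q;q)$ are bounded martingales. The function $(x,y)\mapsto x^2/y$ is convex for $y>0$, so $\chi$ is nondecreasing. It\^o's formula gives $\frac{d}{dq}\E[\Psi_b\log\Psi_b]=\frac12\E[(\Psi_b')^2/\Psi_b]$, that is, $h'=-\chi$.

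\section*{Appendix B: Proof of Proposition \ref{p:lin}}

The case $\gamma=0$ is trivial, so let $\gamma>0$. We remove the measurements one by one and replace them with Gaussian side information.

\emph{Step 1: Fixing the composition of $u$.} Choose deterministic vectors $u^0\in\mathbb C^K$ with $\|u^0\|^2=K$ whose empirical laws tend to $P$ in the quadratic Wasserstein distance. A normalized typical sample has this property. Uniform integrability gives $\max_k|u_k^0|^2=o(K)$. Let $u'$ be a uniformly random rearrangement of $u^0$. Matching the entries of $u$ and $u^0$ optimally, and then applying a common random permutation, couples $u$ and $u'$ with $\E\|u-u'\|^2=o(K)$.

Generate $y'$ from $u'$ with the same $A$ and $w$. The noise has a bounded density, so $\Pr(y_m\ne y_m')\to0$ uniformly in $m$. Fano's inequality gives $\Ent(y|A)-\Ent(y'|A)=o(K)$.

Next, let $z$ be a standard complex Gaussian vector and $0<\eta<1$. Send $u$ and $u'-u$ through separate channels with noise variances $1-\eta$ and $\eta$, and add the outputs. Data processing gives
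\[
 I(u';\sqrt r\,u'+z)\le I(u;\sqrt r\,u+\sqrt{1-\eta}\,z)+r\,\E\|u-u'\|^2/\eta .
\]
The same holds with $u$ and $u'$ exchanged. Letting $K\to\infty$ and then $\eta\to0$ yields
\begin{equation}\label{e:init}
 K^{-1}I(u';\sqrt r\,u'+z)\to I_P(r).
\end{equation}
By monotonicity in $r$, the convergence is uniform on bounded intervals. We replace $u$ by $u'$ from now on and drop the prime.

\emph{Step 2: Two increments.} Let $s_r=ru+B_r$, where $B$ is an independent complex Brownian motion with $\E B_rB_r^*=r\mathbf I$. Let $\cD_{m,r}$ consist of $(a_i,y_i)_{i\le m}$ and $(s_\rho)_{\rho\le r}$. The posterior depends on this path only through $s_r$. For fixed $m$, write $\hat u_r=\E[u|\cD_{m,r}]$. Then $q(m,r)=\E\|\hat u_r\|^2/K$ lies in $[0,1]$ and is nondecreasing in $r$. Define
\[
 K L(m,r)=\Ent(y_{\le m}|A,s_r)+I(u;s_r)=\Ent(y_{\le m}|A)+I(u;s_r|y_{\le m},A).
\]
The two expressions agree because $s_r$ is independent of $(y,A)$ given $u$. We seek $L(M,0)$, and \eqref{e:init} gives $L(0,r)\to I_P(r)$. The vector I-MMSE relation \cite{GSV} and the chain rule give
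\begin{align}
 \partial_rL(m,r)&=K^{-1}\E\|u-\hat u_r\|^2=1-q(m,r),\label{e:dr}\\
 K[L(m+1,r)-L(m,r)]&=\Ent(y_{m+1}|a_{m+1},\cD_{m,r})=h(q(m,r))+\varepsilon(m,r),\label{e:dm}
\end{align}
where the last equality defines the bounded function $\varepsilon$.

Put $\delta=K^{-1/4}$ and $\Delta(m,r)=q(m,r+\delta)-q(m,r)$. In Steps 3 and 4, $(m,r)$ is any sequence indexed by $K$ with $m<M$, $r$ bounded, and $\Delta=\Delta(m,r)\to0$. We show that $\varepsilon(m,r)\to0$.

\emph{Step 3: Concentration of the overlap.} Let $u^1,u^2,\dots$ be independent samples from the posterior given $\cD_{m,r}$. We claim that
\begin{equation}\label{e:ov}
 (u^1)^*u^2/K-q(m,r)\to0\quad\text{in probability.}
\end{equation}
With $\E_x$ denoting the average over rearrangements $x$ of $u^0$, set
\[
 \Lambda_r=\log\E_x\Big[e^{2\operatorname{Re}(s_r^*x)-rK}\prod_{i\le m}\Pout(y_i|a_ix/\sqrt K)\Big].
\]
By permutation symmetry, the law of $\Lambda_r$ given $u$ does not depend on $u$. We may therefore bound its variance by applying the Efron--Stein inequality \cite{BLM}, given $u$, to the independent variables $(a_i,w_i)_{i\le m}$ and $B_r$.

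Deleting the $i$th factor changes $\Lambda_r$ by $\log p_{y_i}$, where $p$ is the conditional law of $y_i$ given all the other data. The mean square of this change is $\E\sum_yp_y\log^2p_y\le4^{\sf B}$. Moreover, $\Lambda_r$ is $2\sqrt K$-Lipschitz in $B_r$, which contributes at most $2rK$ by the Gaussian Poincar\'e inequality. Hence
\[
 \operatorname{Var}\Lambda_r\le4^{\sf B}M+2rK=O(K).
\]

Let $e_\rho=\|u-\hat u_\rho\|^2/K$. It\^o's formula gives $d\Lambda_\rho=2\operatorname{Re}(\hat u_\rho^*ds_\rho)-\|\hat u_\rho\|^2d\rho$, and so
\[
 \Lambda_{r+\delta}-\Lambda_r=K\int_r^{r+\delta}(1-e_\rho)\,d\rho+2\operatorname{Re}\int_r^{r+\delta}\hat u_\rho^*\,dB_\rho .
\]
The last term has variance at most $2\delta K$. The average of $e_\rho$ over $[r,r+\delta]$ therefore has standard deviation $O(1/(\delta\sqrt K))=o(1)$. On this interval, the martingale property of $\hat u$ gives
\[
 \E|e_\rho-e_r|\le4\,\E\|\hat u_\rho-\hat u_r\|/\sqrt K\le4\sqrt\Delta .
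\]
Thus $e_r-\E e_r\to0$ in $L^1$. Since $\E[e_r|\cD_{m,r}]=1-\|\hat u_r\|^2/K$, we obtain $\|\hat u_r\|^2/K-q(m,r)\to0$ in $L^1$.

Let $\Sigma$ be the posterior covariance of $u$, so that $\|\Sigma\|\le K$. Given $\cD_{m,r}$, linear estimation from $s_{r+\delta}-s_r$ reduces the MSE by
\[
 \delta\tr\big[\Sigma^2(\mathbf I+\delta\Sigma)^{-1}\big]\ge\delta\|\Sigma\|_{\sf F}^2/(1+\delta K).
\]
Optimal estimation reduces it by $K\Delta$ on average. Hence $\E\|\Sigma\|_{\sf F}^2\le2K^2\Delta=o(K^2)$. Given $\cD_{m,r}$, the product $(u^1)^*u^2$ has mean $\|\hat u_r\|^2$ and variance $\|\Sigma\|_{\sf F}^2+2\hat u_r^*\Sigma\hat u_r\le\|\Sigma\|_{\sf F}^2+2K\|\Sigma\|_{\sf F}$. This proves \eqref{e:ov}.

\emph{Step 4: The entropy of one more measurement.} Passing to a subsequence, assume that $q(m,r)\to q$ and that the entry law of $a=a_{m+1}$ is fixed. Let $p_y=\Pr(y_{m+1}=y|a,\cD_{m,r})$. For every $\ell\ge1$,
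\[
 \E p_y^\ell=\E\prod_{i=1}^{\ell}\Pout(y|au^i/\sqrt K).
\]
The row $a$ is proper and independent of the $u^i$. Each $u^i$ has squared norm $K$ and entries of size $o(\sqrt K)$. By \eqref{e:ov} and the Lindeberg theorem, $(au^i/\sqrt K)_{i\le\ell}$ converges in law to $(\sqrt q\,\xi+\sqrt{1-q}\,\xi_i)_{i\le\ell}$, where $\xi,\xi_1,\xi_2,\dots$ are i.i.d.\ $\sG$.

The function $\Pout(y|\cdot)$ is bounded and continuous. If $y$ corresponds to the bins $(b,b')$, all moments of $p_y\in[0,1]$ therefore converge to those of
\[
 \Psi_b(\sqrt{2q}\operatorname{Re}\xi;q)\,\Psi_{b'}(\sqrt{2q}\operatorname{Im}\xi;q).
\]
Approximating $p\log p$ uniformly by polynomials gives $-\sum_y\E[p_y\log p_y]\to h(q)$. Thus $\varepsilon(m,r)\to0$.

It follows that, for $r\le R$ and large $K$, the error $\varepsilon$ is uniformly small wherever $\Delta$ is small enough. Since $\int_0^R\Delta(m,r)\,dr\le\delta$ and $\varepsilon$ is bounded, Markov's inequality gives
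\begin{equation}\label{e:int}
 \max_{m<M}\int_0^R(|\varepsilon|+\Delta)(m,r)\,dr\to0\qquad\text{for every }R.
\end{equation}

\emph{Step 5: Summing along a path.} Fix a continuous nondecreasing function $\kappa:[0,1]\to[0,\infty)$. Start from $r_M=\rho\in[0,1]$, and for $m=M-1,\dots,0$ put
\[
 q_m=q(m,r_{m+1}),\qquad r_m=r_{m+1}+\kappa(q_m)/M .
\]
Each step is the identity plus a nondecreasing function, so the map $\rho\mapsto r_m$ does not decrease distances. With $R=1+\kappa(1)$, this gives $\int_0^1f(r_m)\,d\rho\le\int_0^Rf(r)\,dr$ for all measurable $f\ge0$. By \eqref{e:int}, the average
\[
 M^{-1}\sum_{m<M}(|\varepsilon|+\Delta)(m,r_{m+1})
\]
has integral $o(1)$ over $\rho\in[0,1]$. We can thus choose $\rho=\rho_K\to0$ at which it tends to zero.

For large $K$ each step is shorter than $\delta$, so \eqref{e:dr} and \eqref{e:dm} give
\[
 L(m+1,r_{m+1})-L(m,r_m)=\frac{h(q_m)}K-\frac{\kappa(q_m)(1-q_m)}M+O\Big(\frac{(|\varepsilon|+\Delta)(m,r_{m+1})}K\Big).
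\]
Sum over $m$, and use \eqref{e:init} and the fact that $L$ is $1$-Lipschitz in $r$. With $\bar r=M^{-1}\sum_m\kappa(q_m)$, we obtain
\begin{equation}\label{e:sum}
 L(M,0)=I_P(\bar r)+\frac1M\sum_{m<M}\big[\gamma h(q_m)-\kappa(q_m)(1-q_m)\big]+o(1).
\end{equation}

For the upper bound, fix $q$ and take the constant function $\kappa\equiv\gamma\chi(q)=\bar r$. The concave function $h$ lies below its tangent at $q$, so each bracket in \eqref{e:sum} is at most $\gamma h(q)-\bar r(1-q)$. By \eqref{e:J}, $L(M,0)\le\gamma h(q)+J_P(q)+o(1)$.

For the lower bound, take $\kappa=\gamma\chi$. Since $h$ lies below its tangent at $q_m$, the $m$th bracket is at least $\gamma h(q)-\kappa(q_m)(1-q)$ for every $q$. The choice $q=1-\mse_P(\bar r)$ gives
\[
 L(M,0)\ge\gamma h(q)+J_P(q)-o(1)\ge\cE_P(\gamma)-o(1).
\]
The two bounds prove \eqref{e:E}.

\section*{Appendix C: Proof of Proposition \ref{p:gauss}}

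(a) Let $\Pi$ be the orthogonal projection onto the column space of $X_\st$. The matrix $U=2\Pi-\mathbf I$ is unitary, with $U^2=\mathbf I$ and $UX_\st=X_\st$. Given $X_\st$, the map $(H,X_\sd)\mapsto(HU,UX_\sd)$ preserves the Gaussian prior and leaves $Z$ unchanged. It therefore preserves the posterior, so $\widehat H=\widehat H\Pi$ and $\widehat X_\sd=\Pi\widehat X_\sd$. The components $H(\mathbf I-\Pi)$ and $(\mathbf I-\Pi)X_\sd$ are thus estimated by zero. As $\mathbf I-\Pi$ has rank at least $K-T_\st$, both MSEs are at least $1-T_\st/K$.

In \eqref{e:fp}, Lemma~\ref{l:h} gives $r_H\ge\beta_\st\chi(0)$, and then $r_X\ge\alpha q_H\chi(0)\ge c\alpha$. For Gaussian data, $1-q_X=1/(1+r_X)$.

(b) At a solution of \eqref{e:fp}, we have $h(q_Hq_X)\ge h(q_H)$ and $J_\sG(q_X)=\log(1+r_X)-q_X$. Hence
\begin{equation}\label{e:gV}
 \min\cV\ge\alpha\cE_\sG(\beta)+\beta_\sd\log(1+c\alpha)-\beta_\sd .
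\end{equation}
For the true entropy we use
\begin{equation}\label{e:split}
 \Ent(\tY|X_\st)=\Ent(\tY|X)+I(X_\sd;\tY|X_\st).
\end{equation}
Apply Gram--Schmidt to the columns of $X$ in order, supplying missing basis vectors by a fixed rule. This gives $X=OR$, where $O$ is a $K\times K$ unitary matrix, $R_{kt}=0$ for $k>t$, and the first $T_\st$ columns of $R$ depend only on $X_\st$. By unitary invariance, $H'=HO$ is independent of $X$. Therefore
\[
 I(X_\sd;\tY|X_\st)\le I(X_\sd;Y|X_\st,H').
\]
Given $(X_\st,H')$, the block $Z_\st$ is known, and column $t$ of $Z=H'R/\sqrt K$ lies in the span of the first $\min(t,K)$ columns of $H'$. So $Z_\sd$ lies in a known subspace of dimension at most $D=\sum_{T_\st<t\le T}\min(t,K)$. Its mean energy is $NT_\sd$. The Gaussian capacity bound and Jensen's inequality give
\[
 I(X_\sd;Y|X_\st,H')\le D\log\big(1+NT_\sd/(\sigma^2D)\big).
\]
Since $D/K^2\to d$, combining this with \eqref{e:known}, \eqref{e:gV}, and \eqref{e:split} proves (b).

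\section*{Appendix D: Proof of Proposition \ref{p:low}}

We compare both the formula and the true entropy with $\cV_0=\alpha\cE_\sG(\beta_\st)+\alpha\beta_\sd h(0)$.

\emph{Step 1: The formula.} At a solution of \eqref{e:fp}, Lemma~\ref{l:h} gives $\alpha h(q_Hq_X)\ge\alpha h(0)-r_Xq_X$. Inserting this in \eqref{e:V} yields
\[
 \cV\ge\cV_0-\beta_\sd\,[r_X-I_\sd(r_X)].
\]
Let $\sigma\to\infty$. Uniformly over solutions, $r_X\le\alpha/\sigma^2\to0$, and so $q_X\to0$. Since $q_H\le r_H\le(\beta_\st+\beta_\sd q_X)\chi(1)$, we get $r_X\le\alpha(\beta_\st+o(1))\chi(1)^2$.

Furthermore, $\sigma^2\chi(1)\le\nu+o(1)$. For $\nu=1$ this is Lemma~\ref{l:h}. For the sign quantizer, with $v\sim\mathcal N(0,\sigma^{-2})$,
\[
 \sigma^2\chi(1)=\E\frac{\phi(v)^2}{\Phi(v)\Phi(-v)}\to\frac2\pi .
\]
A proper sub-Gaussian input of unit variance has $I_\sd(r)=r-r^2/2+o(r^2)$ as $r\to0$ \cite{PV}. We conclude that
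\begin{equation}\label{e:lowV}
 \min\cV\ge\cV_0-\frac{\alpha^2\beta_\sd}{2\sigma^8}\big(\nu^4\beta_\st^2+o(1)\big).
\end{equation}

\emph{Step 2: Correlations of the signs.} Let $\sigma\ge1$ and $\lambda=2/(\pi(1+\sigma^2))$. In the rest of the proof, $O(\cdot)$ bounds on random quantities hold in every fixed $L^p$, with constants independent of $K$, $\sigma$, and the indices. The terms $o(1)$ refer to $K\to\infty$ and are uniform in the indices.

Since zero is a threshold, $\tY_{nt}$ determines
\[
 g_{nt}=(\operatorname{sign}\operatorname{Re}Y_{nt}+\mathrm i\operatorname{sign}\operatorname{Im}Y_{nt})/\sqrt2 .
\]
Let $\Gamma=X^*X/K$. The entries of $\Gamma-\mathbf I$ are $O(K^{-1/2})$, and $\|\Gamma\|=O(1)$ by the norm bound for matrices with independent sub-Gaussian entries \cite[Thm.~4.4.5]{Ver}.

Given $X$, the rows of $Y$ are i.i.d.\ proper Gaussian vectors with $\E[\overline{Y_{nt}}Y_{nt'}|X]=(\sigma^2\mathbf I+\Gamma)_{tt'}$. The arcsine law \cite{VM} gives
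\[
 C_{tt'}:=\E[\overline{g_{nt}}g_{nt'}|X]=\frac2\pi\big(\arcsin\operatorname{Re}\varrho_{tt'}+\mathrm i\arcsin\operatorname{Im}\varrho_{tt'}\big),\qquad
 \varrho_{tt'}=\frac{(\sigma^2\mathbf I+\Gamma)_{tt'}}{\sqrt{(\sigma^2+\Gamma_{tt})(\sigma^2+\Gamma_{t't'})}} .
\]
For $t\ne t'$ we have $\varrho_{tt'}=\Gamma_{tt'}/(1+\sigma^2)+O(\lambda/K)$. Since $|\arcsin x-x|\le x^2$ on $[-1,1]$,
\begin{equation}\label{e:C}
 C_{tt'}=\lambda\Gamma_{tt'}+O(\lambda/K)\quad(t\ne t'),\qquad C_{tt}=1 .
\end{equation}
In particular, $\|C-\mathbf I-\lambda(\Gamma-\mathbf I)\|_{\sf F}=O(\lambda)$, and so $\|C-\mathbf I\|=O(\lambda)$.

\emph{Step 3: Predicting one entry.} Reveal $X_\st$, and then the entries of $\tY$ column by column. Consider the entry $(n+1,j+1)$, where $0\le n<N$ and $T_\st\le j<T$. Let $\mathcal P$ denote everything revealed before it. Write
\[
 g=g_{n+1,j+1},\qquad \mathbf g_i=(g_{i1},\dots,g_{ij}),\qquad \mathbf c=(C_{t,j+1})_{t\le j},
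\]
where $\mathbf g_i$ is a row and $\mathbf c$ is a column. Let $C_j$ and $\Gamma_j$ be the leading $j\times j$ blocks of $C$ and $\Gamma$. Put
\[
 \Omega=\E[\Gamma_j|X_\st]=\operatorname{diag}(X_\st^*X_\st/K,\ \mathbf I).
\]
Then $\|\Omega\|=O(1)$ and $K^{-1}\E\tr\Omega^2=j/K+\beta_\st^2+o(1)$. Define the $\mathcal P$-measurable predictor $S$ and the number $\tau$ by
\[
 S=\frac1K\sum_{i\le n}\mathbf g_{n+1}\Omega\,\mathbf g_i^*\,g_{i,j+1},\qquad \tau=\frac nK\Big(\frac jK+\beta_\st^2\Big).
\]
The rows are independent given $X$, and column $j+1$ of $X$ is independent of the earlier columns. By \eqref{e:C},
\[
 \E[\bar gS]=\frac nK\E[\mathbf c^*\Omega\mathbf c]=\frac{n\lambda^2}{K^2}\E\tr(\Omega\Gamma_j)+o(1)=\lambda^2\tau+o(1).
\]
Using $|g_{i,j+1}|=1$, $\|C_j-\mathbf I\|=O(\lambda)$, and $\|\mathbf c\|=O(\lambda)$, we also find
\[
 \E|S|^2=\frac n{K^2}\E\tr(\Omega C_j\Omega C_j)+\frac{n(n-1)}{K^2}\E[\mathbf c^*\Omega C_j\Omega\mathbf c]=\tau+O(\lambda)+o(1).
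\]

The variable $g$ is uniform on four points. By Pinsker's inequality, a sign with mean $x$ has entropy at most $\log2-x^2/2$. Apply this to the two signs in $g$, conditionally on $\mathcal P$. With $\mu=\E[g|\mathcal P]$, we obtain
\[
 I(\tY_{n+1,j+1};\mathcal P)\ge I(g;\mathcal P)\ge\E|\mu|^2
 \ge2\lambda^2\operatorname{Re}\E[\bar gS]-\lambda^4\E|S|^2=\lambda^4\tau+O(\lambda^5)+o(1).
\]
The third inequality is $\E|\mu-\lambda^2S|^2\ge0$.

\emph{Step 4: Summation.} Each $Y_{nt}$ converges in law to $\mathcal N_{\mathbb C}(0,1+\sigma^2)$, so $\Ent(\tY_{nt})\to h(0)$. Also,
\[
 \frac1{K^2}\sum_{n,j}\tau\to\frac{\alpha^2}2\int_{\beta_\st}^{\beta}(x+\beta_\st^2)\,dx=\frac{\alpha^2\beta_\sd}4(\beta+\beta_\st+2\beta_\st^2).
\]
Use \eqref{e:known} for the pilot block and the chain rule for the data block. This gives
\[
 \liminf_{K\to\infty}\cF_K\ge-\cV_0+\frac{\alpha^2\beta_\sd}4(\beta+\beta_\st+2\beta_\st^2)\lambda^4-O(\lambda^5).
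\]
Adding \eqref{e:lowV} proves \eqref{e:low}.

\section*{Appendix E: Proof of Proposition \ref{p:err}}

Put $\cI_P(\gamma)=\cE_P(\gamma)-\gamma h(1)\ge0$. Lemma~\ref{l:h} gives $h(q)-h(1)\le(1-q)/\sigma^2$. Choosing $q=1-\mse_P(\gamma/\sigma^2)$ in \eqref{e:E} then shows that $\cI_P(\gamma)\le I_P(\gamma/\sigma^2)$. Let
\[
 \mathcal U=\alpha\beta h(1)+\alpha\cI_\sG(\beta)+\beta_\sd\cI_\sd(\alpha).
\]
It suffices to show that $\min\cV$ and all limit points of $-\cF_K$ lie in the interval
\begin{equation}\label{e:interval}
 \big[\,\mathcal U-\min\{\alpha\cI_\sG(\beta),\beta_\sd\cI_\sd(\alpha)\},\ \mathcal U\,\big].
\end{equation}

Conditioning reduces entropy, and $H$ is independent of $X$. With \eqref{e:split}, this gives
\[
 \max\{\Ent(\tY|X),\Ent(\tY|H,X_\st)\}\le\Ent(\tY|X_\st)\le\Ent(\tY|X)+I(X_\sd;\tY_\sd|H).
\]
Each $Z_{nt}$ converges in law to $\sG$, so $\Ent(\tY_{nt}|H,X)\to h(1)$. After division by $K^2$, \eqref{e:known} shows that the two lower bounds tend to $\mathcal U-\beta_\sd\cI_\sd(\alpha)$ and $\mathcal U-\alpha\cI_\sG(\beta)$. The upper bound tends to $\mathcal U$.

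For the potential we use
\[
 \max\{h(q_H),h(q_X)\}\le h(q_Hq_X)\le h(q_H)+h(q_X)-h(1).
\]
The second inequality holds because $h(q_Hq_X)-h(q_H)=q_H\int_{q_X}^1\chi(q_Hx)\,dx\le\int_{q_X}^1\chi(x)\,dx$. Inserting it in \eqref{e:V} separates the variables and gives $\min\cV\le\mathcal U$. The first inequality, together with $J_P\ge0$ and $h\ge h(1)$, gives
\[
 \min\cV\ge\max\{\alpha\cE_\sG(\beta),\ \alpha\beta_\st h(1)+\beta_\sd\cE_\sd(\alpha)\},
\]
which is the left endpoint of \eqref{e:interval}.

\end{document}
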